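# Superpolynomial Rank Growth in Matrices with Overlapping Low Rank Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block methods for low rank approximation with missing data control the ranks of $K$ fully observed sub-blocks and then join these into one matrix. Two blocks of rank $r$ whose overlap has rank $r$ can be joined without increasing the rank. We show that for many blocks, on arbitrary sets of rows and columns, not even a polynomial bound holds.

Our main result is a nonsingular $N\times N$ matrix covered by $O_\varepsilon(\log N)$ blocks of rank at most $N^\varepsilon$, for every $\varepsilon>0$ and all large $N$. For small $\varepsilon$, the best earlier count that we know of is $2^{O(\sqrt{\log N})}$ blocks. More generally, whenever $q=K/\log r$ exceeds an absolute constant, there are at most $K$ blocks of rank $r$, every two overlapping in rank $r$, whose exact completions all have rank $(Kr)^{\Omega(\log q/\log\log q)}$. The exponent is optimal up to the factor $\log\log q$. The worst-case completion rank is polynomial in $r$ if and only if $K=O(\log r)$.

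## 1 Block Ranks and the Rank of the Full Matrix

When the observed entries of a measurement matrix $M$ form large complete blocks, it is attractive to work with the blocks instead of the whole matrix. Larsson, Olsson, Bylow and Kahl [6] take as their objective

$$f(X)=\sum_{j=1}^K \mu_j\operatorname{rank}(\mathcal P_j(X))+\|\mathcal P_j(X)-\mathcal P_j(M)\|_F^2, \tag{1}$$

where $\mathcal P_j$ extracts the block with rows $R_j$ and columns $C_j$. They replace each summand by its convex envelope. The rank of $X$ itself does not appear in (1). It is recovered through Lemma 1 of [6], by which two blocks of rank $r$ with an overlap of rank $r$ have a unique completion of rank $r$. Along a chain of blocks this step can be repeated. The formulation, however, allows any sets $R_j$ and $C_j$, and [6] leaves their selection open.

In this paper we ask how far the lemma can be extended to such layouts. A *block system* is a partial real matrix together with blocks $R_j\times C_j$ whose union is the set of observed entries. We call it *$r$-linked* if every block, and the overlap of every two blocks, has rank exactly $r$. Thus the hypothesis of the lemma holds for all pairs. Let $\rho(K,r)$ be the least number such that every $r$-linked system with at most $K$ blocks has a completion of rank at most $\rho(K,r)$. Inclusion–exclusion over the intersections of the blocks gives a completion that is a signed sum of fewer than $2^K$ matrices of rank at most $r$, so

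$$\rho(K,r)\le 2^K r. \tag{2}$$

Minimal rank completions are well understood for banded patterns [13], and cycles in a pattern are known to be an obstruction [3]. See [4] for a different problem on overlapping blocks, and [14] for synchronization over general overlap graphs.

The closest work comes from complexity theory. Razborov [11] introduced the ratio between the rank of a matrix and the largest rank in a cover by blocks. He gave matrices of rank $K^{\Omega(\log K)}$ covered by $K$ constant blocks, which is optimal for constant blocks in Boolean matrices [1]. Following [12], Pitassi and Robere [8,9] obtained ratios $2^{\Omega(K)}$ by lifting Nullstellensatz lower bounds. For a matrix of rank $N$, these two constructions give either $2^{O(\sqrt{\log N})}$ blocks of rank at most one, or $O(\log N)$ blocks of rank $N^{1-\delta}$ for some fixed $\delta>0$. Both are compatible with a bound such as $r^{O(1)}K^{O(\log K)}$. We show that few blocks and small ranks can be had together.

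**Theorem 1.** *For every $\varepsilon\in(0,1/2]$ there is $\kappa_\varepsilon=(1/\varepsilon)^{O(1/\varepsilon)}$ with the following property. For all sufficiently large $N$, some nonsingular real $N\times N$ matrix is covered by at most $\kappa_\varepsilon\log N$ blocks of rank at most $N^\varepsilon$.*

**Theorem 2.** *There are constants $c,q_0>0$ such that, if $r\ge2$ and $q=K/\log r\ge q_0$, then*

$$\rho(K,r)\ \ge\ (Kr)^{c\log q/\log\log q}. \tag{3}$$

Together with (2), this shows that $\rho(K(r),r)$ is polynomially bounded in $r$ exactly when $K(r)=O(\log r)$. Taking $q$ to be a large constant also rules out every bound of the form $r^{O(1)}2^{o(K)}$. The new content of (3) is its dependence on $r$. When $r$ is small compared with $K$, we use Razborov's example and only have to supply the overlaps.

Section 2 contains the construction. Section 3 adds the overlaps and shows that the relaxation of [6] is tight on the resulting instances when the $\mu_j$ are small. To measure the quality of the lower bound, Section 4 shows that its exponent cannot exceed $O(\log q)$.

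All results concern exact completion. They also need general index sets: if all $R_j$ and $C_j$ are intervals, cutting along their endpoints gives a completion of rank $O(K^2r)$.

**Notation.** Logarithms are to base two, except for $\ln$, and $[n]=\{1,\dots,n\}$. The entrywise and Kronecker products are $\odot$ and $\otimes$. We write $M[S,T]$ for a submatrix, $U[S]$ for the rows of $U$ indexed by $S$, and $\sigma_i$ for the $i$th largest singular value. Finally, $[z]_+=\max(z,0)$.

## 2 The Construction

In this section we prove the following quantitative statement and deduce Theorem 1 from it.

**Proposition 1.** *Let $k$ be a sufficiently large integer and $w=\lceil 4k\ln k\rceil$. For every integer $a\ge1$ there is a real matrix of rank at least $2^{(w-1)ka}$ that is covered by at most $a2^{21w}$ blocks, each of rank at most $2^{22wa}$.*

Put $t=ka$, $g=2^w$ and $L=10w$. Rows and columns are indexed by words $x,y\in[g]^t$. Let $D=\mathbf 1\mathbf 1^T-I$ be the $g\times g$ inequality matrix, which is invertible, and let $H=D^{\otimes t}$. Then $H_{xy}=1$ if $x$ and $y$ differ in every coordinate, and $H_{xy}=0$ otherwise.

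The zeros of $H$ are easy to cover. For the ones we use $t$ tests, each certifying inequality in at most $w$ coordinates. Passing a single test says little about $H$, but passing any $a$ tests settles almost all coordinates. We will reweight $H$ so that, wherever one test passes, everything cancels except terms involving $a$ tests.

Two of the ingredients have precedents. Constraint systems in which every medium-sized subfamily touches almost all variables are used by Beck and Impagliazzo [2] for resolution lower bounds. That many equality problems can be handled with a constant number of hash bits each, on average, goes back to Feder, Kushilevitz, Naor and Nisan [5].

### 2.1 Assigning Coordinates to Tests

Given permutations $\pi_1,\dots,\pi_w$ of $[t]$, test $j$ will inspect the coordinates $\pi_1(j),\dots,\pi_w(j)$. For $A\subseteq[t]$ let $\Gamma(A)=\bigcup_p\pi_p(A)$, and put $\gamma=\lfloor k/2\rfloor$. We need two standard properties of random bipartite graphs.

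**Lemma 1.** *The permutations can be chosen so that*

*(i) $|\Gamma(A)|> t-a$ whenever $|A|=a$;*

*(ii) $|\Gamma(A)|\ge\gamma|A|$ whenever $|A|\le a$.*

*Proof.* Choose them independently and uniformly. For fixed sets $A$ and $Z$, the probability that $\Gamma(A)\subseteq Z$ is at most $(|Z|/t)^{w|A|}$. Hence (i) fails with probability at most

$$\binom ta^2(1-1/k)^{wa}\le\left((ek)^2e^{-w/k}\right)^a\le(e^2/k^2)^a\le\tfrac13 .$$

For $1\le s\le a$ we have $\gamma s/t\le1/2$. So (ii) fails for some set of size $s$ with probability at most

$$\binom ts\binom t{\gamma s}\Big(\frac{\gamma s}t\Big)^{ws}
\le\left(\gamma e^{\gamma+1}\Big(\frac{\gamma s}t\Big)^{w-\gamma-1}\right)^s
\le\left(\gamma(2e)^{\gamma+1}2^{-w}\right)^s\le4^{-s}$$

when $k$ is large. The total failure probability is at most $2/3$. □

### 2.2 The Tests

For each $(j,p)\in[t]\times[w]$ take a function $h_{jp}:[g]\to\{0,1\}^L$. Given $(x,y)$, let $d_{jp}$ be the first position at which the strings

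$$h_{jp}(x_{\pi_p(j)})\quad\text{and}\quad h_{jp}(y_{\pi_p(j)})$$

differ, with $d_{jp}=\infty$ if they are equal. We say that test $j$ *passes* if $\sum_{p}d_{jp}\le L$.

**Lemma 2.** *The functions $h_{jp}$ can be chosen so that some test passes at every $(x,y)$ with $H_{xy}=1$.*

*Proof.* Choose all values of all the functions independently and uniformly, and fix $(x,y)$ with $H_{xy}=1$. The bitwise differences of the compared strings are independent fair bits. A test therefore fails with the probability of seeing fewer than $w$ heads in $L$ tosses of a fair coin. If $\xi$ is the number of heads, this is at most

$$2^w\,\mathbb E\,2^{-\xi}=2^w(3/4)^{10w}<2^{-3w}.$$

The tests are independent, so all of them fail with probability less than $2^{-3wt}$. There are at most $2^{2wt}$ pairs $(x,y)$, and the union bound finishes the proof. □

Fix choices as in Lemmas 1 and 2. Let $\tau=(\tau_1,\dots,\tau_w)$ be a tuple of nonempty binary strings of total length at most $L$. The *test block* $(j,\tau)$ has

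- as rows, the $x$ for which $h_{jp}(x_{\pi_p(j)})$ begins with $\tau_p$, for every $p$;
- as columns, the $y$ for which $h_{jp}(y_{\pi_p(j)})$ begins with $\tau_p$ with its last bit flipped, for every $p$.

For fixed $j$ these blocks partition the set where test $j$ passes. There are at most $2^n2^{n-1}$ tuples of total length $n$, so each test has at most $4^L=2^{20w}$ blocks.

We also use the $tg$ *zero blocks* $\{x:x_l=z\}\times\{y:y_l=z\}$, for $l\in[t]$ and $z\in[g]$. By Lemma 2 the two kinds of blocks cover all entries. Their number is at most $t(2^{20w}+g)\le a2^{21w}$.

### 2.3 The Matrix and Its Blocks

Let $\chi_A$ be the indicator matrix of the entries at which all tests in $A$ pass. In particular, $\chi_\emptyset$ is the all-ones matrix. Our matrix is the truncated inclusion–exclusion sum

$$M=\sum_{A\subseteq[t],\ |A|\le a}(-1)^{|A|}\,H\odot\chi_A. \tag{4}$$

To analyse a term of (4), choose one test block for each $j\in A$. The conditions defining their intersection act on the coordinates separately. In a coordinate $l\in\Gamma(A)$ they confine $x_l$ and $y_l$ to two disjoint sets of letters, so the factor $D$ equals one there. It follows that $H\odot\chi_A$ is a sum of at most $2^{20w|A|}$ matrices of the form

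$$F_1\otimes\dots\otimes F_t,\qquad
F_l=\begin{cases}u_lv_l^T& l\in\Gamma(A),\\ D& l\notin\Gamma(A).\end{cases} \tag{5}$$

Here $u_l$ and $v_l$ are the indicator vectors of the two sets of letters. Each $u_l$ is defined by prescribing some hash bits, and altogether at most $L|A|$ bits are prescribed.

**Lemma 3.** *Every block of $M$ has rank at most $2^{22wa}$.*

*Proof.* On a zero block $H$ vanishes, and so does $M$. On a block of test $j$ we have $\chi_{A\cup\{j\}}=\chi_A$. The terms for $A$ and $A\cup\{j\}$ therefore cancel whenever $j\notin A$ and $|A|<a$. What remains on this block is

$$(-1)^a\sum_{|A|=a,\ j\notin A}H\odot\chi_A .$$

For $|A|=a$, Lemma 1(i) shows that each matrix (5) has rank at most $g^a$. The rank of the block is thus at most

$$\binom ta2^{20wa}g^a\le(ek)^a2^{21wa}\le2^{22wa}. \qquad\square$$

### 2.4 The Rank of the Whole Matrix

We now find a projection of large rank that annihilates every term of (4) except $H$.

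**Lemma 4.** $\operatorname{rank}(M)\ge(g/2)^t$.

*Proof.* Exactly $w$ of the functions $h_{jp}$ are applied to coordinate $l$, and they provide $wL$ hash bits. Let $b=\lfloor L/\gamma\rfloor=O(\log k)$. Let $W_l\subseteq\mathbb R^g$ be spanned by the indicator vectors of all sets of letters obtained by prescribing at most $b$ of these bits. For large $k$,

$$\dim W_l\le(2wL+1)^b=2^{O(\log^2k)}\le g/2 .$$

Let $\Pi_l$ be the orthogonal projection onto $W_l^\perp$, and put $\Pi=\Pi_1\otimes\dots\otimes\Pi_t$.

Consider a matrix (5) with $1\le|A|\le a$. By Lemma 1(ii), its at most $L|A|$ prescribed bits are distributed over at least $\gamma|A|$ coordinates. Some $l\in\Gamma(A)$ therefore receives at most $b$ of them. Then $\Pi_lu_l=0$, so $\Pi$ annihilates the matrix. Hence $\Pi M=\Pi H$. Since $H$ is invertible, $\operatorname{rank}(M)\ge\operatorname{rank}(\Pi)\ge(g/2)^t$. □

This proves Proposition 1. Note that the required size of $k$ does not depend on $a$.

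*Proof of Theorem 1.* Take $k=O(1/\varepsilon)$ large enough for Proposition 1 and with $k\ge88/\varepsilon$. For $\log N\ge(w-1)k$ put

$$a=\left\lceil\frac{\log N}{(w-1)k}\right\rceil\le\frac{2\log N}{(w-1)k}.$$

The matrix of Proposition 1 has a nonsingular $N\times N$ submatrix. Restrict the blocks to it. There are at most $2^{21w}\log N$ of them, and their ranks are at most $2^{22wa}\le N^{88/k}\le N^\varepsilon$. □

## 3 Enforcing the Overlap Condition

The blocks above need not overlap at all. Next we show that full rank overlaps between all pairs can be added at little cost, which gives Theorem 2.

### 3.1 Adding Rows and Columns

**Lemma 5.** *Let a matrix $M$ be covered by $K\ge2$ blocks, and let $r\ge1$. Suppose that either*

*(a) $M$ is a nonzero constant on each block, or*

*(b) all blocks have rank at most $s$, where $2Ks\le r$.*

*Then $M$ is a fully observed submatrix of an $r$-linked system with $K$ blocks, which has $r\binom K2$ additional rows and as many additional columns.*

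*Proof.* We first find vectors $u_x,v_y\in\mathbb R^r$ and invertible matrices $B_j$ such that

$$M_{xy}=u_x^TB_jv_y\qquad\text{for }(x,y)\in R_j\times C_j. \tag{6}$$

In case (a), let all the vectors be the same unit vector and let $B_j$ be a multiple of $I$. In case (b), factor block $j$ as $U_jV_j^T$ with $s$ columns, and extend the factors by zero rows. Let $u_x$ be the concatenation of the $x$th rows of $U_1,\dots,U_K$, followed by zeros, and define $v_y$ likewise. If $E_j$ is the coordinate projection of $\mathbb R^{Ks}$ onto its $j$th group of $s$ coordinates, then

$$B_j=\begin{bmatrix}E_j&I\\ I&0\end{bmatrix}\oplus I_{r-2Ks}$$

is invertible and satisfies (6).

Now fix $i<j$. Let $\mathcal U$ be spanned by the $u_x$ with $x\in R_i\cap R_j$, and $\mathcal V$ by the $v_y$ with $y\in C_i\cap C_j$. We claim that there are matrices $P,Q$ with

$$P|_{\mathcal U}=\mathrm{id},\qquad Q|_{\mathcal V}=\mathrm{id},\qquad P^TB_jQ=B_i. \tag{7}$$

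This is a form of Witt's extension theorem, and we include the argument. By (6) the bilinear forms $B_i$ and $B_j$ agree on $\mathcal U\times\mathcal V$. Choose bases $e_1,\dots,e_m$ of $\mathcal U$ and $f_1,\dots,f_n$ of $\mathcal V$ in which the common form has matrix $\left[\begin{smallmatrix}I_d&0\\0&0\end{smallmatrix}\right]$.

For $B\in\{B_i,B_j\}$, the $n$ functionals $u\mapsto u^TBf_\beta$ are independent. Extend $e_1,\dots,e_d$ to $n$ vectors biorthogonal to them. Then append a basis of their common kernel that starts with $e_{d+1},\dots,e_m$. The result is a basis of $\mathbb R^r$ whose dual basis with respect to $B$ starts with $f_1,\dots,f_n$. Let $P$ and $Q$ carry the basis and dual basis for $B_i$ to those for $B_j$. Each $e_\alpha$ and $f_\beta$ has the same position in both, so (7) holds.

For the pair $i<j$, add $r$ new rows and $r$ new columns, belonging to blocks $i$ and $j$ only. In block $i$, assign the standard basis vectors to the new rows and to the new columns. In block $j$, assign their images under $P$ and $Q$, respectively. Old rows and columns keep $u_x$ and $v_y$ in all their blocks. Do this for every pair, and define the entries of each enlarged block by (6).

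Any row shared by blocks $i$ and $j$ is either old or was added for this pair. In both cases its vector in block $j$ is $P$ times its vector in block $i$. The same holds for columns with $Q$, so by (7) the two blocks agree on their overlap. The overlap contains the invertible matrix $B_i$, and each block has rank at most $r$. The system is therefore $r$-linked. □

Applied to Theorem 1, with $\varepsilon/2$ in place of $\varepsilon$, the lemma adds only $o(N)$ rows and columns. We obtain $r$-linked $n\times n$ systems with $r\le n^\varepsilon$ and $O_\varepsilon(\log n)$ blocks, all of whose completions have rank $(1-o(1))n$.

### 3.2 Selecting the Parameters

*Proof of Theorem 2.* Note that $K\ge q\ge q_0$, and that we may take $q_0$ large. There are two cases.

(i) Suppose that $r\ge4K^2$. Let $k$ be the largest integer for which $w=\lceil4k\ln k\rceil\le(\log q)/100$. Then $k=\Omega(\log q/\log\log q)$. Put $a=\lfloor\log r/(44w)\rfloor$. Since $\log r\ge\log q\ge100w$, we have $a\ge\log r/(88w)\ge1$.

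Proposition 1 gives at most $a2^{21w}\le q\log r=K$ blocks, of rank at most $2^{22wa}\le\sqrt r$. As $2K\sqrt r\le r$, Lemma 5(b) applies. Every completion contains $M$ as a submatrix, so

$$\rho(K,r)\ge2^{(w-1)ka}\ge r^{k/176}\ge(Kr)^{k/352}.$$

(ii) Suppose that $r<4K^2$. Here we use a variant of Razborov's example [11]. Take $H=D^{\otimes t}$ with $t=\lfloor(\log K)/3\rfloor$ and $g=2^t$. For independent uniformly random sets $S_l\subseteq[g]$, the block $\prod_lS_l\times\prod_l([g]\setminus S_l)$ contains only ones of $H$. It contains any given one with probability $4^{-t}$. By the union bound, some $2t^24^t$ such blocks cover all the ones.

Together with the zero blocks this gives at most $8^t\le K$ blocks, on each of which $H+\mathbf 1\mathbf 1^T$ is a nonzero constant. By Lemma 5(a), $\rho(K,r)\ge2^{t^2}-1$. Since $Kr<4K^3$ and $q\le K$, this is at least $(Kr)^{\Omega(\log q)}$. □

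### 3.3 Consequences for the Convex Relaxation

The relaxation $f_{\mathcal R}$ of [6] replaces $\mu\operatorname{rank}(Y)$ in (1) by

$$\mathcal R_\mu(Y)=\sum_i\left(\mu-[\sqrt\mu-\sigma_i(Y)]_+^2\right).$$

**Proposition 2.** *Let $M$ be $r$-linked and $0<\mu_j<\sigma_r^2(\mathcal P_j(M))$ for all $j$. Then $\min f_{\mathcal R}=\min f$, and the minimizers of $f_{\mathcal R}$ are exactly the completions of $M$.*

*Proof.* Fix a block with singular values $s_i$ and write $\mu=\mu_j$. By von Neumann's trace inequality, its term in $f_{\mathcal R}$ at $Y=\mathcal P_j(X)$ is at least

$$\sum_i\left(\mu-[\sqrt\mu-\sigma_i(Y)]_+^2+(\sigma_i(Y)-s_i)^2\right).$$

Each $s_i$ is zero or exceeds $\sqrt\mu$. In both cases the $i$th summand has its unique minimum over nonnegative values at $\sigma_i(Y)=s_i$. The term is therefore at least $r\mu$. Equality forces $\mathcal R_\mu(Y)=r\mu$, and hence $Y=\mathcal P_j(M)$. Finally, $f\ge f_{\mathcal R}$, and both equal $r\sum_j\mu_j$ at any completion. □

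On the instances of Theorem 2 with these weights, the relaxation is tight, the residual is zero, and any two blocks can be joined uniquely in rank $r$. Nevertheless, every minimizer has rank at least the right side of (3). The same is true of the minimizers of (1), so a stronger relaxation of (1) would not help.

## 4 Sharpness of the Exponent

In this section we check that (3) is close to the truth. The argument adapts the halving protocols of Aho, Ullman and Yannakakis [1] and of Nisan and Wigderson [7]. It is not used in the proofs of Theorems 1 and 2.

**Proposition 3.** *Let $r\ge2$ and $q=K/\log r\ge2$. Any block system with at most $K$ blocks of rank at most $r$ has a completion of rank at most $(Kr)^{33\log q}$.*

*Proof.* We determine an observed entry $(x,y)$ by asking questions of the form "$x\in R_i$?" and "$y\in C_i$?". We maintain three objects, all determined by the answers so far:

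- a rectangle containing $(x,y)$;
- a set $J$ of blocks that includes every block containing $(x,y)$;
- a residual partial matrix on the rectangle.

Within a round, $M$ denotes the residual, and $R_j,C_j$ are restricted to the rectangle. Let $r_j=\operatorname{rank}M[R_j,C_j]$ and $\Phi=\sum_{j\in J}r_j$. For a set $S$ of rows and a set $T$ of columns, put

$$\ell_j(S)=r_j-\operatorname{rank}M[R_j\cap S,C_j],\qquad
\ell'_j(T)=r_j-\operatorname{rank}M[R_j,C_j\cap T].$$

Call $S$ *useful* if $\sum_{j\in J}\ell_j(S)\ge\Phi/11$, and similarly for $T$. While $\Phi>0$, a round proceeds as follows.

1. Ask about the useful sets $R_i$ and $C_i$ with $i\in J$. At the first yes, restrict the rectangle to that set and end the round. Otherwise let $J_1$ consist of the $i\in J$ for which neither set is useful.
2. Going through $J_1$ in order of increasing $r_i$, find the first $\alpha$ with $x\in R_\alpha$ and the first $\beta$ with $y\in C_\beta$. Let $J_2=\{j\in J_1:r_j\ge\max(r_\alpha,r_\beta)\}$. Put $S_j=R_j\cap R_\alpha$ and $T_j=C_j\cap C_\beta$.
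3. For $i\in J_2$, ask about $R_i$ if $S_i$ is useful, and about $C_i$ if $T_i$ is useful. At the first yes, restrict to that useful set and end the round. Otherwise let $J_3$ consist of the $i\in J_2$ for which neither $S_i$ nor $T_i$ is useful.
4. Restrict to $R_\alpha\times C_\beta$, replace $J$ by $J_3$, and subtract the matrix $G$ defined below.

No block containing $(x,y)$ is ever discarded, so $\alpha$ and $\beta$ exist and $J_3\ne\emptyset$. A round that ends in step 1 or 3 leaves a potential of at most $10\Phi/11$. We choose $G$ so that step 4 does the same.

Let the $r_\alpha$ columns of $U$ span the column space of block $\alpha$, and let the $r_\beta$ columns of $V$ span the row space of block $\beta$. For $j\in J_3$, factor block $j$ as $U_jV_j^T$ with $r_j$ columns. Let $P$ and $P'$ be the orthogonal projections of $\mathbb R^{r_j}$ onto the row spaces of $V_j[C_j\cap C_\alpha]$ and $U_j[R_j\cap R_\beta]$. Then

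$$\operatorname{rank}(I-PP')\le e_j:=\ell'_j(C_\alpha)+\ell_j(R_\beta).$$

The columns of $U_j[S_j]P$ lie in the column space of $M[S_j,C_j\cap C_\alpha]$, and hence in that of $U[S_j]$. Likewise, the columns of $V_j[T_j]P'$ lie in the column space of $V[T_j]$. So there is a matrix $Z_j$ with

$$\operatorname{rank}\,(M-UZ_jV^T)[S_j,T_j]\le e_j. \tag{8}$$

Choose $i\in J_3$ with the smallest $e_i$ and let $G=UZ_iV^T$, which has rank at most $\Phi$. By (8), $U(Z_j-Z_i)V^T$ has rank at most $2e_j$ on $(S_i\cap S_j)\times(T_i\cap T_j)$. Moreover, since $r_j\ge r_\alpha$,

$$\operatorname{rank}U[S_i\cap S_j]\ge\operatorname{rank}\big(U_j[S_i\cap S_j]P\big)\ge r_\alpha-\ell_j(S_i)-\ell'_j(C_\alpha).$$

Symmetrically, $\operatorname{rank}V[T_i\cap T_j]\ge r_\beta-\ell'_j(T_i)-\ell_j(R_\beta)$. Sylvester's rank inequality gives $\operatorname{rank}(Z_j-Z_i)\le3e_j+\ell_j(S_i)+\ell'_j(T_i)$. With (8) we get

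$$\operatorname{rank}\,(M-G)[S_j,T_j]\le4\ell'_j(C_\alpha)+4\ell_j(R_\beta)+\ell_j(S_i)+\ell'_j(T_i).$$

None of the four sets on the right is useful. Summing over $j\in J_3$ therefore gives at most $10\Phi/11$.

Initially $\Phi\le Kr$, so $\Phi=0$ after at most $\nu=9\log(Kr)$ rounds. The residual then vanishes at $(x,y)$. Thus the original entry equals that of the sum of the subtracted matrices, which has rank at most $11Kr$.

Distinct complete answer sequences define disjoint rectangles. Placing the corresponding sums on these rectangles, and zeros elsewhere, gives a completion. If repeated questions are omitted, a sequence has at most $2K$ answers. At most $3\nu$ of them are yes, and their positions determine the sequence. The number of sequences is thus at most

$$\sum_{s\le3\nu}\binom{2K}s\le q^{3\nu}(1+1/q)^{2K}\le(Kr)^{27\log q}\,r^3 .$$

Multiplying by $11Kr\le(Kr)^3$ proves the claim. □

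In the setting of Theorem 1, Proposition 3 shows that $\kappa_\varepsilon\ge2^{\Omega(1/\varepsilon)}$ is necessary as $\varepsilon\to0$.

## 5 Conclusions and Future Work

We have shown that the ranks of the sub-blocks can be a very poor guide to the rank of the full matrix. Logarithmically many blocks of rank $N^\varepsilon$ can cover a nonsingular matrix. Requiring the overlap condition of [6] for every pair of blocks does not prevent superpolynomial growth. A rule for selecting general blocks must therefore control more than the ranks of the blocks and of their pairwise overlaps.

We have not closed the gap of $\log\log q$ between the exponents in Theorem 2 and Proposition 3. In our construction it comes from the degree $w=\Theta(k\log k)$. For large $a$, a degree of this order is necessary for property (i) of Lemma 1 [10], so a better graph alone will not remove it. The examples are also probabilistic and have large constants. It would be useful to have explicit examples of moderate size.
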